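# A Mean-Field Threshold for Damage Spreading in Loss Systems Under Power-of-$d$ Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ loss servers of capacity $C$ under power-of-$d$ routing, $d\ge2$, and run the system twice on the same trace of arrival times, sampled servers and service times. We ask whether the two runs forget a difference in their initial states. When both start from the insensitive mean-field fixed point and $N\to\infty$, the answer is governed by the spectral radius $\Gamma$ of a $C\times C$ matrix, for every service time distribution with finite mean. If $\Gamma<1$, the disagreement dies out. If $\Gamma>1$, any positive fraction of disagreeing servers, however small, eventually stays above a fixed positive level. For $C=1$ we compute $\Gamma$ and the limiting overlap of the runs, and both are insensitive to the service time distribution. For every $d\ge 2$ and every distribution with bounded hazard rate, $\Gamma>1$ once the load per server and the capacity are both large enough. For finite $N$ we treat exponential service times, and phase-type service times when $C=1$. The runs then merge in mean time $O(\log N)$ if $\Gamma<1$. If $\Gamma>1$, one extra job added near equilibrium keeps them apart for a time exponential in $N$, with probability bounded away from zero.

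**AMS Classification.** Primary 60K35; Secondary 60K25, 60J80.

## 1 Introduction

Under power-of-$d$ routing, each job samples $d$ servers and joins the least occupied of them. Vasantam, Mukhopadhyay and Mazumdar [14] studied this policy for $N$ loss servers with general service times. They obtained the mean-field limit and proved that it has a unique fixed point, whose occupancy distribution depends on the service times only through their mean.

Their result describes how many servers hold each number of jobs. It does not say what determines where a particular job goes. Suppose that we record all the randomness in the system, namely the arrival time, the sampled servers and the service time of every job. We then replay this record from a slightly different initial state, say with one extra job. Does the replay return to the original run?

The question arises whenever two simulations are compared on one workload, or two replicas of a dispatcher process the same requests. The familiar coupling for exponential service times suggests that the answer is yes. That coupling attaches departure clocks to the servers, and the distance between the two occupancy vectors never increases. However, it allows a job to have different service times in the two runs.

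When service times belong to jobs, as they must in the general model of [14], differences can multiply. An extra job at one server may divert a later arrival to a second server. The first server then has the same occupancy in both runs, but it holds different jobs, which leave at different times. Both servers can now divert further arrivals. We show that this mechanism produces a phase transition, and that for large loads and capacities the difference is not forgotten.

### 1.1 Related Literature

The mean-field analysis of power-of-$d$ routing goes back to [12, 15]. For loss servers with exponential service times, the fixed point was studied in [13, 17]. Its insensitivity was proved in [14], using the result of [4] for a single server with state-dependent arrivals. Global stability for general service times is conjectured in [14]. Our mean-field results do not need it.

Luczak and McDiarmid [10] proved rapid mixing for exponential service times and $C=\infty$ by the coupling described above. Bender, Kuszmaul, Shi and Silver [2] analysed the effect of one extra ball on two-choice allocation without departures. In that setting exactly one bin has a different load at any time, and the expected number of diverted balls is at most a constant times the load per bin. Perfect simulation has been developed for loss systems in [3] and for Markovian load balancing networks in [7].

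The growth of differences between runs with common noise is known in physics as damage spreading [6]. For recursions on trees it corresponds to the failure of endogeny, in the sense of Aldous and Bandyopadhyay [1]. Mach, Sturm and Swart [11] connected endogeny with mean-field limits of coupled particle systems. Warren [16] showed that for finite-state recursions on a binary tree it is decided, away from criticality, by a Perron eigenvalue.

We take the two-run mean-field equation and the principle of linearizing it from [1, 11, 16]. Warren's theorem does not apply here, since time and the server states are continuous. We know of no earlier study of this transition for load balancing or Erlang loss servers.

### 1.2 Contributions and Organization of the paper

We reduce the mean-field question to a $C\times C$ matrix for every service time distribution with finite mean. We solve the case $C=1$ exactly and find that the threshold is insensitive. For bounded hazard rates, which include all distributions allowed in [14], we prove that large loads and capacities lie above the threshold. Finally, we show that the threshold separates logarithmic from exponential merging times in finite systems. This last result assumes phase-type service times and a stable fixed point. We verify stability for exponential service times and for $C=1$.

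Section 2 describes the model and Section 3 recalls the fixed point. Section 4 introduces the mean-field model for two runs and states the results. Section 5 contains preliminary estimates. The four theorems are proved in Sections 6 to 9, and Section 10 concludes.

## 2 System model and the routing policy

There are $N$ servers. Each serves up to $C\ge1$ jobs simultaneously and has no waiting room. We fix $d\ge2$ and $\lambda>0$. The service time distribution $G$ lives on $(0,\infty)$, and the time unit is chosen so that its mean is $1$. We write $\overline G=1-G$.

**Definition 2.1 (Trace).** Jobs arrive according to a Poisson process of rate $N\lambda$. Each carries a service time with law $G$ and an ordered list of $d$ servers sampled uniformly with replacement. All these variables are independent. Together they form the *trace*.

**Definition 2.2 (Power-of-$d$ routing).** A job is routed to the first server in its list that has minimum occupancy within the list. It is lost if that server is full.

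Since the list is in random order, ties are broken uniformly. The tie-break is part of the trace, so a run is a deterministic function of the trace and the initial state.

The state of a server is the multiset $\xi$ of the residual service times of its jobs. We consider two runs with the same trace, from initial states independent of it. A job at a server is *shared* if it is there in both runs, and *private* otherwise. At time $0$ the shared jobs are the common elements of the two multisets.

Let $D^N(t)$ be the fraction of servers whose states in the two runs differ at time $t$. The *merging time* is
$$T_N=\inf\{t: D^N(t)=0\}.$$

## 3 Mathematical framework

### 3.1 Notation and terminology

Vectors and matrices are indexed by $\{0,\dots,C-1\}$, and inequalities between them are entrywise. For a nonnegative vector $x$, $|x|$ is the sum of its entries. Distances between probability laws are in total variation. The letters $a$ and $A$ denote positive constants that may change from line to line. They do not depend on $N$, on time, or on the initial states.

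### 3.2 The fixed point

Put $\Lambda(u,v)=\lambda\sum_{j=1}^d v^{j-1}u^{d-j}$. By [13, 17] there is a unique probability vector $(p_0,\dots,p_C)$, with tails $R_n=\sum_{k\ge n}p_k$, such that
$$(n+1)p_{n+1}=\lambda_np_n=\lambda(R_n^d-R_{n+1}^d),\qquad \lambda_n=\Lambda(R_n,R_{n+1}),\qquad 0\le n<C. \tag{1}$$
All $p_n$ are positive. We set $\lambda_C=0$ and $p_*=\min_np_n$.

We use the following classical fact [4, 18].

**Insensitivity of one server.** Suppose that a server accepts jobs at rate $\alpha_n$ when it holds $n$ jobs, and that the probability vector $r$ satisfies $(n+1)r_{n+1}=\alpha_nr_n$. Then the following law is stationary: the occupancy has law $r$, and given the occupancy, the residual service times are independent with density $\overline G$.

We denote this law by $\pi$ when $\alpha_n=\lambda_n$ and $r=p$. It is the fixed point of [14], written with residual times in place of ages.

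## 4 Mean-field model

A job that lists a given server is an *offer* to it. An offer has a service time, a position $j\in\{1,\dots,d\}$ at which the server is listed, and the occupancies $n_k$, $k\ne j$, of the *rivals* in the list. The server accepts the offer exactly when its own occupancy is at most the *threshold*
$$\theta=\min\Big\{C-1,\ \min_{k<j}n_k-1,\ \min_{k>j}n_k\Big\}.$$

*Equilibrium offers* arrive at Poisson rate $d\lambda$, with $j$ uniform and independent rivals of law $p$. For them $d\lambda\,\mathbb P(\theta\ge n)=\lambda_n$, so they preserve $\pi$.

**Definition 4.1 (Mean-field pair).** Let $(\xi_0,\xi_0')$ be any coupling of $\pi$ with itself. The mean-field pair $(\xi_t,\xi_t')$, with occupancies $(X_t,X_t')$, receives offers at Poisson rate $d\lambda$. An offer at time $t$ has one service time and one uniform position. Its rivals have pairs of occupancies $(n_k,n_k')$ drawn independently from the law of $(X_t,X_t')$. These give thresholds $\theta$ and $\theta'$ for the two coordinates. We write $D(t)=\mathbb P(\xi_t\ne\xi_t')$.

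**Lemma 4.1.** *The mean-field pair exists and is unique in law. Each coordinate receives equilibrium offers and has law $\pi$ at all times. If the $N$ initial pairs of server states are independent copies of $(\xi_0,\xi_0')$, then $D^N(t)\to D(t)$ in probability for every $t$.*

We next define the quantity that governs $D(t)$. A pair of occupancies $(n,n')$ is *split at $c$* if $\min(n,n')\le c<\max(n,n')$.

An *excursion from $c$*, for $0\le c<C$, consists of two servers fed by the same equilibrium offers. The first starts with $c$ jobs whose residual times are independent with density $\overline G$. The second starts with these jobs and one more, whose service time has law $G$. We write $\mathbb P_c$ for the law of the excursion and $\tau$ for the time at which the two states merge. Let
$$K_{cc'}(t)=\mathbb P_c(\text{the pair is split at }c'\text{ at time }t),\qquad K=\int_0^\infty K(t)\,dt .$$

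Let $J_{cc'}$ be the rate of equilibrium offers that have $\theta=c$ and whose least occupied rival holds $c'<C$ jobs. A server split at $c$ accepts such a job in one run and diverts it to that rival in the other. The nonzero entries of $J$ are
$$\begin{aligned}
J_{cc}&=\lambda_c-d\lambda R_{c+1}^{d-1}=p_c\,\partial_v\Lambda(R_c,R_{c+1}),\\
J_{c-1,c}&=d\lambda R_c^{d-1}-\lambda_c=p_c\,\partial_u\Lambda(R_c,R_{c+1}).
\end{aligned}\tag{2}$$
Here $d\lambda R_c^{d-1}$ is the rate of offers whose rivals all hold at least $c$ jobs. The last expressions follow by differentiating $(u-v)\Lambda(u,v)=\lambda(u^d-v^d)$.

**Definition 4.2 (Reproduction number).** $\Gamma=\Gamma(\lambda,C,d,G)$ is the spectral radius of $KJ$, or equivalently of $JK$.

**Theorem 4.1.** *Let $G$ be any distribution with mean $1$.*

*(a) If $\Gamma<1$, then $D(t)\to0$, uniformly over the initial couplings.*

*(b) If $\Gamma>1$, there is $\delta=\delta(\lambda,C,d,G)>0$ such that, whenever $D(0)>0$,*
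$$D(t)\ge\mathbb P(X_t\ne X_t')\ge\delta\quad\text{for all large }t.$$

**Insensitivity.** For $C=1$, let $\rho=p_1$ be the fraction of busy servers, so that $\rho=\lambda(1-\rho^d)$. Put
$$H(u)=\sum_{j=0}^{d-1}u^j,\qquad f(z)=(1-\rho+\rho z)\,\frac{H\big(\rho^2+\rho(1-\rho)z\big)}{H(\rho)} .$$

**Theorem 4.2.** *Let $C=1$ and let $G$ be any distribution with mean $1$. Then*
$$\Gamma=\frac{\rho H'(\rho)}{H(\rho)}=\frac{\rho}{1-\rho}-\frac{d\rho^d}{1-\rho^d}.$$
*If $D(0)>0$, the correlation coefficient of $X_t$ and $X_t'$ converges to the smallest root $\omega$ of $f(\omega)=\omega$ in $[0,1]$. So does the probability that a job accepted by one coordinate at time $t$ is also accepted by the other. We have $\omega=1$ if and only if $\Gamma\le1$, and in that case $D(t)\to0$.*

Here $\Gamma$ is the mean number of busy servers that an accepted job passes in its list. It increases from $0$ to $(d-1)/2$ with $\rho$. Hence for $C=1$ and $d\le3$ the disagreement always dies out. For $d\ge4$ it persists exactly when $\rho>\rho_d$, where
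$$\sum_{j=2}^{d-1}(j-1)\rho_d^{\,j}=1 .$$
We have $\rho_4\approx0.657$, and $\rho_d$ decreases to $1/2$ as $d\to\infty$.

**General capacities.** With larger servers, two choices are enough to cross the threshold.

**Theorem 4.3.** *(a) For all $C$ and $G$, we have $\Gamma\le e^{d\lambda}-1$.*

*(b) For every $d\ge2$ and $B<\infty$ there are $a,L>0$ such that*
$$\Gamma\ge a\,\min(\lambda,C)^{1/4}$$
*whenever $\min(\lambda,C)\ge L$ and $G$ has a density with hazard rate at most $B$.*

*(c) For exponential $G$ and fixed $C$ and $d$, we have $\Gamma\to C(d-1)/2$ as $\lambda\to\infty$.*

Part (b) puts no restriction on $\lambda/C$, so it covers underloaded, critically loaded and overloaded systems.

**Finite systems.** For phase-type $G$ we describe each job by its current phase. The mean-field equation for one run is then an ordinary differential equation on a simplex. At its fixed point the occupancy has law $p$, and the phases are independent, with probabilities equal to the mean times that a job spends in them. The corresponding residual times have law $\pi$.

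**Assumption 4.1.** $G$ is of phase type, and the solutions of this equation converge to the fixed point uniformly over all initial conditions.

**Lemma 4.2.** *Assumption 4.1 holds if $G$ is exponential. It also holds if $C=1$ and $G$ is of phase type.*

**Theorem 4.4.** *Suppose that Assumption 4.1 holds, and specify the initial states by the phases of the shared and private jobs.*

*(a) If $\Gamma<1$, then $\mathbb ET_N\le A\log N$ for all $N\ge2$ and all initial states.*

*(b) If $\Gamma>1$, there is $\epsilon_0>0$ with the following property. Suppose that the initial empirical law of the server states in each run is within $\epsilon_0$ of the fixed point, and that the runs differ at $k$ servers. Then*
$$\mathbb P(T_N\le e^{aN})\le e^{-ak}+Ae^{-aN}.$$
*In all cases $\mathbb ET_N\le e^{AN}$.*

## 5 Preliminary results

**Proof of Lemma 4.1.** Given laws $(w_t)$ on $\{0,\dots,C\}^2$, construct the pair with rivals drawn from $w_t$. Let $\Phi(w)_t$ be the resulting law of $(X_t,X_t')$. Coupling the rivals gives
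$$\|\Phi(w)_t-\Phi(\tilde w)_t\|\le d^2\lambda\int_0^t\|w_s-\tilde w_s\|\,ds,$$
so Picard iteration yields a unique fixed point. If both marginals of every $w_t$ equal $p$, each coordinate receives equilibrium offers and keeps the law $\pi$. This property of $w$ is therefore preserved by $\Phi$, and the fixed point has it.

For the convergence we use the interaction graph argument of [8]. The state of a server at time $t$ depends on the jobs that listed it, on the states of their rivals at the arrival times, and so on backwards. The number of servers met is dominated by a branching process, run for time $t$, in which each individual produces $d-1$ children at rate $d\lambda$. With probability $1-o(1)$, the explorations from two given servers therefore meet no server twice. They converge in total variation to two independent copies of a finite random tree.

The law of the occupancy pair at the root of this tree is a fixed point of $\Phi$. Hence $\mathbb ED^N(t)\to D(t)$ and $\operatorname{Var}D^N(t)\to0$. ∎

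**Lemma 5.1.** *(a) In an excursion, each server holds at most one private job. Before $\tau$, the number $Y_t$ of shared jobs increases exactly at the offers with $\theta>Y_{t-}$. An offer with $\theta=Y_{t-}$ is accepted by a server if and only if that server has no private job. The pair is split exactly when there is one private job in total, and it is then split at $Y_t$.*

*(b) All entries of $K$ are positive, and $\sum_{c'}K_{cc'}\le\mathbb E_c\tau\le(e^{d\lambda}-1)/(d\lambda)$.*

*(c) Feed two servers the same equilibrium offers, starting each from $\pi$ or from the empty state. They differ at time $t$ with probability at most $e(t)$, where $e(t)\to0$ and $e$ does not depend on the initial coupling.*

**Proof.** Part (a) follows by induction over events, since both occupancies lie in $\{Y_t,Y_t+1\}$.

For (b), the first private job outlasts time $1/2$ with probability $\overline G(1/2)>0$. With positive probability, $Y$ also moves from $c$ to any given $c'$ before time $1/4$ and stays there until $1/2$. This can happen through departures of initial jobs or through offers with $\theta=C-1$. So $K_{cc'}>0$. Moreover, $\tau$ is at most the busy period of the $M/G/\infty$ queue that starts with the extra job and accepts all offers. That busy period has mean $(e^{d\lambda}-1)/(d\lambda)$.

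In (c), the servers agree at $t$ if all initial jobs have left by $t/2$ and the $M/G/\infty$ queue of all offers is empty at some time in $[t/2,t]$. The probability of the first event tends to $1$. So does that of the second, because the queue is dominated by its stationary ergodic version. ∎

For the mean-field pair, let $x_c(t)$ be the probability that $(X_t,X_t')$ is split at $c$. Then
$$\mathbb P(X_t\ne X_t')\le|x(t)|\le C\,\mathbb P(X_t\ne X_t').$$
Each coordinate has arrivals and departures at mean rate at most $\lambda$, so $x_c$ is $4\lambda$-Lipschitz.

Call an offer *discordant at $c$* if exactly one of $\theta,\theta'$ is at least $c$. Put
$$y_c(t)=d\lambda\,p_c\,\mathbb P(\text{an offer at time }t\text{ is discordant at }c).$$
We regard $x$ and $y$ as row vectors.

**Lemma 5.2.** *For all $t\ge0$,*
$$\max\Big(\frac1d,\ 1-\frac{d|x(t)|}{R_C}\Big)\,x(t)J\ \le\ y(t)\ \le\ x(t)J, \tag{3}$$
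$$D(t)\le2C\int_t^\infty\overline G(s)\,ds+d^2\lambda\int_0^t\overline G(t-s)\,|x(s)|\,ds. \tag{4}$$

**Proof.** The two marginals are equal, so $\mathbb P(X_t>c,X_t'>c)=R_{c+1}-x_c/2$. With $x_{-1}=0$, this gives
$$y_c=2p_c\big[\Lambda(R_c,R_{c+1})-\Lambda(R_c-x_{c-1}/2,\ R_{c+1}-x_c/2)\big].$$
The partial derivatives of $\Lambda$ have nonnegative coefficients and are homogeneous of degree $d-2$. Integrating them along the segment between the two points and using (2), we get
$$xJ\int_0^1(1-s\epsilon)^{d-2}ds\le y\le xJ,\qquad \epsilon=\min(1,|x|/R_C).$$
This implies (3).

A private job present at $t$ is either an initial job or an offer accepted by just one coordinate. The latter requires unequal occupancies at the server or at one of its $d-1$ rivals. For an offer at time $s$ this has probability at most $d|x(s)|$, independently of its service time. This proves (4). ∎

The next lemma shows that the disagreement cannot disappear abruptly. We set $x(s)=0$ for $s<0$.

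**Lemma 5.3.** *For every $U>0$ there is $a>0$ such that $|x(t)|\ge a\int_{t-U}^t|x(s)|\,ds$ for all $t\ge0$.*

**Proof.** We first take $U=u_0:=\min(1/2,\,p_*/(16\lambda))$. Let $s_0=\max(t-u_0,0)$. If $\mathbb P(X_{s_0}\ne X_{s_0}')\ge p_*/2$, then $|x(t)|\ge p_*/2-4\lambda u_0\ge p_*/4$. This suffices, because $|x|\le C$.

Otherwise, fix $c<C$. With probability at least $p_*/4$, both occupancies equal $c$ at time $s_0$ and no job then present leaves by $t$. Independently, with probability at least
$$e^{-d\lambda}\,\overline G(1/2)\int_{s_0}^ty_c(s)\,ds,$$
exactly one offer arrives in $(s_0,t]$, it is discordant at $c$, and its service time exceeds $1/2$. When both events occur, the pair is split at $c$ at time $t$. Since $y_c\ge x_cJ_{cc}/d$ and $J_{cc}>0$, the claim follows for $U=u_0$.

With $\phi=\mathbf 1_{[0,u_0]}$, we have shown $|x|\ge a\,\phi*|x|$. Hence $|x|\ge a^n\phi^{*n}*|x|$ for every $n$. If $nu_0>U$, then $\phi+\phi^{*n}$ is bounded below by a positive constant on $[0,U]$. ∎

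## 6 The mean-field threshold

**Proof of Theorem 4.1(a).** We pass from one coordinate to the other by changing one threshold at a time. Fix $t$. For $0\le u\le t$, let $\xi^{(u)}$ be the server that starts from $\xi_0$, uses $\theta$ for the offers in $(0,u]$, and uses $\theta'$ for later offers. Then $\xi^{(t)}_t=\xi_t$. By Lemma 5.1(c), $\xi_t^{(0)}=\xi_t'$ except with probability at most $e(t)$.

As $u$ crosses the time $s$ of an offer, $\xi^{(u)}_t$ changes only if that offer is discordant at $X_{s-}$. The state $\xi_{s-}$ has law $\pi$ and is independent of this offer and all later ones. So, given that $X_{s-}=c$ and that the offer is discordant at $c$, the servers $\xi^{(s-)}$ and $\xi^{(s)}$ form an excursion from $c$.

Apply the triangle inequality to the indicators that the occupancy at $t$ exceeds a given level. Summing over the Poisson offers gives
$$x(t)\le e(t)\mathbf 1+\int_0^ty(s)K(t-s)\,ds\le e(t)\mathbf 1+\int_0^tx(s)JK(t-s)\,ds.$$
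The inequality between the outer terms also holds for the entrywise supremum of $x(t)$ over all initial couplings. The entrywise upper limit $\bar x$ of this supremum therefore satisfies $\bar x\le\bar xJK$. If $\Gamma<1$, iteration gives $\bar x=0$, and (4) completes the proof. ∎

**Proof of Theorem 4.1(b).** *Step 1: a reverse inequality.* Fix $T$ and $\epsilon$, and suppose that $t\ge T$ and
$$D\le\epsilon\quad\text{on }[t-T,t]. \tag{5}$$
Consider an offer at time $s\in(t-T,t]$ that is discordant at $X_{s-}$. Form an excursion from $\xi_{s-}$ by accepting or rejecting this offer, and then using the thresholds $\theta$ in both servers.

This excursion coincides with the true pair on $[s,t]$ if $\xi_{s-}=\xi_{s-}'$ and all offers in $(s,t]$ have $\theta=\theta'$. These two conditions are independent of the offer at $s$, and they fail with probability at most $\epsilon(1+d^2\lambda T)$. At most one discordant offer can satisfy them, since it must be the last one. Summing over offers gives
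$$x(t)\ge\int_0^Ty(t-u)\,\big(K(u)-\epsilon'\big)_+\,du,\qquad \epsilon'=\epsilon(1+d^2\lambda T)/p_*,$$
where $\epsilon'$ is subtracted from every entry. For $\epsilon<R_C/(dC)$, it follows from (3) that (5) implies
$$x(t)\ge\int_0^Tx(t-u)M(u)\,du,\qquad M(u)=\Big(1-\frac{dC\epsilon}{R_C}\Big)J\big(K(u)-\epsilon'\big)_+ . \tag{6}$$

Choose $T$ large and then $\epsilon$ small, so that $\int_0^TM(u)\,du$ has positive entries and Perron eigenvalue $r>1$. Let $h>0$ be its right eigenvector, and define
$$F(t)=\int_0^Tx(t-u)\Big(\int_u^TM(v)\,dv\Big)h\,du .$$
Then
$$F'(t)=r\,x(t)h-\int_0^Tx(t-u)M(u)h\,du .$$
Lemma 5.3 gives $x(t)h\ge aF(t)$ for all $t$. By (6), whenever (5) holds we therefore have
$$F'(t)\ge(r-1)\,x(t)h\ge aF(t). \tag{7}$$

*Step 2: small $F$ implies (5).* There is $u_1>0$ such that $F(t)\ge a\int_{t-u_1}^t|x|$. Thus $|x(t')|\le AF(t)$ for some $t'\in[t-u_1,t]$. Lemma 5.3 at time $t'$ then gives $\int_{t-U}^t|x|\le A_UF(t)$ for every $U$. By (4), for $t\ge U>T$,
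$$\sup_{[t-T,t]}D\le A\int_{U-T}^\infty\overline G(s)\,ds+d^2\lambda A_UF(t),$$
where $A$ does not depend on $U$. We can therefore choose $U$, and then $\delta_1>0$, so that (5) holds whenever $t\ge U$ and $F(t)\le\delta_1$.

*Step 3: conclusion.* If $\xi_0\ne\xi_0'$, the numbers of initial jobs still present in the two coordinates differ during some time interval. With positive probability no offer arrives before this interval ends. So $D(0)>0$ implies $\int_0^\infty|x|>0$. By Lemma 5.3, $F(t)>0$ for all large $t$.

By (7) and Step 2, $F$ then reaches $\delta_1$ and never falls below it again. Finally, $\mathbb P(X_t\ne X_t')\ge|x(t)|/C\ge aF(t)$. ∎

## 7 Insensitivity

**Proof of Theorem 4.2.** For $C=1$, Lemma 5.1(a) identifies the private jobs of an excursion with the jobs in one busy period of an Erlang loss system with two circuits and arrival rate $\lambda_0$. By insensitivity, the stationary probabilities of one job and of no job in that system have ratio $\lambda_0$. Its idle periods have mean $1/\lambda_0$, so regeneration gives $K_{00}=1$. Since $\lambda(1-\rho)=\rho/H(\rho)$, (2) gives
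$$\Gamma=J_{00}=(1-\rho)\lambda H'(\rho)=\rho H'(\rho)/H(\rho).$$

Let $\gamma(t)$ be the correlation coefficient of $X_t$ and $X_t'$. Then
$$\mathbb P(X_t=X_t'=0)=(1-\rho)(1-\rho+\rho\gamma(t)),\qquad \mathbb P(X_t=X_t'=1)=\rho^2+\rho(1-\rho)\gamma(t).$$
Both coordinates accept an offer when both are idle and all earlier rivals are busy in both runs. Such joint acceptances therefore occur at mean rate $\rho f(\gamma(t))$. Each coordinate accepts jobs at mean rate $\rho$.

Let $P(u)$ be the probability that a server which starts idle and receives equilibrium offers is idle at time $u$. Set $P(u)=0$ for $u<0$. The function $P$ is Lipschitz on $[0,\infty)$, and $P(u)\to1-\rho$ by Lemma 5.1(c).

Fix $t$, and let $r_s$ be the residual time in the first coordinate, with $r_s=0$ when it is idle. Given the history of the pair up to time $s\le t$, the conditional probability of $X_t=0$ is $P(t-s-r_s)$. This is a bounded martingale in $s$ with finite variation. It jumps only when a job is accepted, and the jump is $P(t-s-S)-P(t-s)$, where $S$ is the service time.

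The martingales for the two coordinates jump together only at joint acceptances. Their covariance at time $0$ tends to zero as $t\to\infty$. Taking the expectation of their covariation gives
$$\gamma(t)=o(1)+\int_0^tk(t-s)f(\gamma(s))\,ds,\qquad k(u)=\frac{\mathbb E\big[(P(u-S)-P(u))^2\big]}{1-\rho}. \tag{8}$$
Identical initial states give $\gamma\equiv1$. As $f(1)=1$, this shows that $k$ is a probability density. Only this density and the vanishing term in (8) depend on $G$.

The polynomial $f$ is a strictly convex probability generating function, with $f(0)>0$ and
$$f'(1)=\rho+(1-\rho)\Gamma .$$
So $\omega=1$ if and only if $\Gamma\le1$.

Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $\gamma$. Since $\rho f(\gamma(s))$ is a rate, it is nonnegative, and (8) gives $\underline\gamma\ge0$. It then gives $\underline\gamma\ge f(\underline\gamma)$ and $\overline\gamma\le f(\overline\gamma)$. Hence $\underline\gamma\ge\omega$, and either $\overline\gamma\le\omega$ or $\overline\gamma=1$.

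Now $|x(t)|=2\rho(1-\rho)(1-\gamma(t))$. If $\Gamma>1$, Theorem 4.1(b) excludes $\overline\gamma=1$. Thus in all cases $\gamma(t)\to\omega$ and $f(\gamma(t))\to\omega$. If $\omega=1$, then $D(t)\to0$ by (4). ∎

## 8 Large loads and capacities

Define
$$m=\sum_nnp_n=\lambda(1-R_C^d),\qquad q_c=\frac{\lambda_cp_c}{m}=\frac{(c+1)p_{c+1}}{m},\qquad \kappa_c=\lambda_c-\lambda_{c+1}.$$
Thus $m\le\lambda$ is the carried load, $q$ is the law of the occupancy found by an accepted job, and $\kappa_c\le d\lambda$ is the rate of equilibrium offers with $\theta=c$. By (1),
$$\lambda_{c+1}q_c=(c+1)q_{c+1},\qquad c\le C-2. \tag{9}$$

**Lemma 8.1.** *For all $\lambda$, $C$ and $d\ge2$:*

*(i) $\sum_cq_c|c-m|\le6$. Consequently $\max_cq_c\ge1/50$, and $\sum_c\min(q_c,\eta)\le9\sqrt\eta$ for every $\eta>0$.*

*(ii) $J_{cc}\ge mq_c/2$.*

*(iii) $m\ge\min(\lambda,C)/2$ and $\kappa_c\ge\lambda q_c/4$. For $c\le C-2$, also $\lambda q_c\le2m\max(q_c,q_{c+1})$.*

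**Proof.** The tails of $q$ satisfy
$$Q_n:=\sum_{c\ge n}q_c=\frac{R_n^d-R_C^d}{1-R_C^d}\le R_n^2 .$$
So the mean of $q$ is at most $m$. It equals $\sum_nn(n-1)p_n/m$, which is at least $m-1$. Hence $\sum_{n\ge1}(\sqrt{Q_n}-Q_n)\le\sum_{n\ge1}(R_n-Q_n)\le1$.

By concavity, $\sqrt u-u\ge(\sqrt2-1)\min(u,1-u)$ on $[0,1]$. Therefore $\sum_{n\ge1}\min(Q_n,1-Q_n)\le5/2$. This sum is the mean absolute deviation of $q$ about a median, which proves the first claim in (i).

At least half the mass of $q$ thus lies on at most $25$ levels, so $\max_c q_c\ge1/50$. For $\eta\le1$, the last claim follows from $\sum_c\min(q_c,\eta)\le(2k+1)\eta+6/k$ with $k=\eta^{-1/2}$. For $\eta>1$ it is trivial.

For (ii), we have $J_{cc}\ge\lambda(R_c^{d-1}-R_{c+1}^{d-1})\ge\frac{d-1}{d}\lambda(R_c^d-R_{c+1}^d)\ge mq_c/2$.

If $R_C^d\le1/2$, then $m\ge\lambda/2$, and (iii) follows from $\kappa_c\ge J_{cc}$. Otherwise $m\ge CR_C\ge C/2$, so $q_c\le2p_{c+1}$. In this case
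$$\kappa_c\ge d\lambda R_{c+1}^{d-1}-\lambda_{c+1}\ge\lambda p_{c+1}R_C^{d-2}\ge\lambda q_c/4 .$$
Also $\lambda_{c+1}\ge d\lambda R_C^{d-1}\ge\lambda$ for $c\le C-2$, and (9) gives the last claim. ∎

**Proof of Theorem 4.3(a).** The row sums of $J$ are at most $d\lambda$. Combine this with Lemma 5.1(b). ∎

**Proof of Theorem 4.3(b).** In this proof, constants depend only on $d$ and $B$. By Lemma 8.1(iii), it suffices to prove $\Gamma\ge am^{1/4}$ for large $m$. Let $c_*$ maximize $q_c$. We show that an excursion from $c_*$ diverts many jobs to some level $c$, and that an excursion from $c$ diverts enough jobs back to $c_*$.

*Step 1: the shared jobs as a stationary environment.* Continue the process $Y$ of Lemma 5.1 beyond $\tau$, as a server that accepts the offers with $\theta>Y_{t-}$. It accepts at rate $\lambda_{c+1}$ at level $c$. By (9) and insensitivity, it is stationary under $\mathbb P_q=\sum_cq_c\mathbb P_c$. Note that $\mathbb P_{c_*}\le50\,\mathbb P_q$.

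Call an offer *marginal* if $\theta=Y_{t-}$. Marginal offers do not affect $Y$. Given $Y$, they form a Poisson process of rate $\kappa_{Y_t}$. Let $\mathcal E$ be the $\sigma$-field generated by $Y$ and the times of the marginal offers. The service times of the marginal offers and of the initial extra job are independent of $\mathcal E$.

Let $\zeta(s)$ be the time from $s$ to the next marginal offer, and let $\ell(s)$ be the value of $Y$ at that offer. By Jensen's inequality, stationarity and Lemma 8.1(iii),
$$\mathbb P_q(\zeta(0)>t)=\mathbb E_q\exp\Big(-\int_0^t\kappa_{Y_s}ds\Big)\le\sum_cq_ce^{-t\lambda q_c/4}. \tag{10}$$
Put $\varepsilon=\mathbb E_q\min(1,B\zeta(0))$. Integrating (10) over $[0,1/B]$ gives $\varepsilon\le\sum_c\min(q_c,4B/\lambda)$. We treat the term $c=C-1$ separately and apply Lemma 8.1(iii) and (i) to the others:
$$\frac{\lambda\varepsilon}{m}\le\frac{4B}m+4\sum_c\min\Big(q_c,\frac{2B}m\Big)\le\frac A{\sqrt m}. \tag{11}$$

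Let $\mathcal W=\{c:q_c\ge\eta\}$. For $u>0$, the expected number of marginal offers in $[0,u/\lambda]$ at levels outside $\mathcal W$ is at most $9ud\sqrt\eta$. By (10), $\mathbb P_q(\zeta(0)>u/\lambda)\le\sum_c\min(q_c,4/u)\le18/\sqrt u$. Choosing $u$ and then $\eta\le1/50$, both depending only on $d$ and $B$, we obtain
$$\mathbb P_q(\ell(0)\notin\mathcal W)\le\frac1{1000B}. \tag{12}$$

*Step 2: an excursion from $c_*$ diverts many jobs.* Call time $0$, and every time at which the number of private jobs falls from two to one, an *opening*. Use the filtration that contains $\mathcal E$ initially and reveals private service times only through departures. Openings after time $0$ have intensity at most $2B$ in this filtration.

Let $Z(s)\ge0$ be any fixed function of $(\zeta(s),\ell(s))$. It follows that, for $BT\ge1$,
$$\mathbb E_{c_*}\sum_{\text{openings }s\le T}Z(s)\le50(1+2BT)\,\mathbb E_qZ(0)\le150BT\,\mathbb E_qZ(0). \tag{13}$$
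Take $T=1/(300B\varepsilon)$, which tends to infinity with $m$ by (11).

An opening at $s$ ends either in merging or in the acceptance of the marginal offer at $s+\zeta(s)$. Merging has conditional probability at most $\min(1,B\zeta(s))$. So (13) gives $\mathbb P_{c_*}(\tau>T)\ge1/2$.

On $\{\tau>T\}$, the service times of the private jobs that start in $[0,T]$ add up to at least $T$. By Wald's identity, the expected number of these jobs is at least $T/2$. All but the first end an opening. By (12) and (13), the expected number accepted at levels outside $\mathcal W$ is at most $0.15T$.

The expected total number of marginal offers accepted at level $c$ before $\tau$ is $K_{c_*c}\kappa_c$. For large $m$ we conclude that
$$\sum_{c\in\mathcal W}K_{c_*c}\kappa_c\ge0.35T-1\ge T/4 .$$
On $\mathcal W$ we have $J_{cc}/\kappa_c\ge m\eta/(2d\lambda)$, and $\mathcal W$ has at most $1/\eta$ elements. By (11), some $c\in\mathcal W$ therefore satisfies
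$$(KJ)_{c_*c}\ge K_{c_*c}J_{cc}\ge\frac{am}{\lambda\varepsilon}\ge a\sqrt m. \tag{14}$$
If $c=c_*$, then $\Gamma\ge a\sqrt m$ and we are done.

*Step 3: returning to $c_*$.* Suppose that $c\ne c_*$. One of these two levels is at most $C-2$, so Lemma 8.1(iii) gives $\lambda\le2m/\eta$. By Lemma 8.1(i), both levels are within $6/\eta$ of $m$. In particular $k=|c-c_*|$ is bounded.

In an excursion from $c$, each initial shared job leaves by time $1/m$ with probability at least $e^{-B/m}/m$. It stays beyond $2/m$ with probability at least $1-2/m$. A fresh service time exceeds $2/m$ with probability at least $e^{-2B/m}$. Offers arrive at rate at most $2dm/\eta$, and those with $\theta\ge c_*$ arrive at rate at least $\kappa_{c_*}\ge m/200$. The following event therefore has probability bounded below.

- If $c>c_*$: exactly $k$ shared jobs leave by $1/m$, all other jobs stay beyond $2/m$, and no offer arrives by $2/m$.
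- If $c<c_*$: all initial jobs stay beyond $2/m$, and exactly $k$ offers arrive by $2/m$. They all arrive by $1/m$, have $\theta\ge c_*$, and have service times above $2/m$.

On this event the pair is split at $c_*$ throughout $[1/m,2/m]$. Hence $K_{cc_*}\ge a/m$. Since $J_{c_*c_*}\ge m/100$, we get $(KJ)_{cc_*}\ge a$. With (14), this gives
$$\Gamma^2\ge(KJ)_{c_*c}(KJ)_{cc_*}\ge a\sqrt m .\qquad∎$$

**Proof of Theorem 4.3(c).** As $\lambda\to\infty$, we have $1-R_C^d=m/\lambda\to0$. So $\lambda_c\sim d\lambda$ for $c<C$. By (1), $p_{C-1}\sim C/(d\lambda)$ and $p_c=O(\lambda^{-2})$ for $c\le C-2$. Both partial derivatives in (2) are asymptotic to $\lambda d(d-1)/2$. Thus $J_{C-1,C-1}$ and, if $C\ge2$, $J_{C-2,C-1}$ tend to $C(d-1)/2$. All other entries of $J$ tend to $0$.

With exponential service times, a split pair merges at rate $1$, so the rows of $K$ sum to $1$. The expected number of private jobs in an excursion is then at most $1+d\lambda$, and hence $\mathbb E_c\tau\le1+d\lambda$.

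For the excursion from $C-1$, let $t_c$ be the expected time before $\tau$ during which $Y=c$. There are no more steps from $c$ to $c+1$ than from $c+1$ to $c$, so $\lambda_{c+1}t_c\le(c+1)t_{c+1}$. This gives $K_{C-1,c}\le t_c=O(1/\lambda)$ for $c\le C-3$.

Consequently $(KJ)_{C-1,C-1}\to C(d-1)/2$. The last column of $KJ$ is bounded and the other columns tend to zero, so $\Gamma$ has the same limit. ∎

## 9 Finite systems

**Proof of Lemma 4.2.** The exponential case is known [13], and we recall a short argument. The tails $r_n(t)$ of the occupancy law satisfy
$$\dot r_n=\lambda(r_{n-1}^d-r_n^d)-n(r_n-r_{n+1}),\qquad 1\le n\le C.$$
The Jacobian has nonnegative off-diagonal entries and column sums at most $-1$. The flow therefore contracts the $\ell^1$ distance at rate $1$.

Now let $C=1$. By compactness, it suffices to show that the fixed point is the only solution in the simplex defined for all $t\in\mathbb R$. For such a solution, let $r(t)$ be the busy fraction and put $\alpha(t)=\lambda(\rho^d-r(t)^d)$. Jobs are accepted at rate $\rho+\alpha(t)$, so
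$$r(t)=\rho+\int_0^\infty\overline G(u)\,\alpha(t-u)\,du .$$
We use an energy argument that is classical for such Volterra equations; see [9]. The bounded nonnegative function
$$E(t)=\lambda\int_\rho^{r(t)}(u^d-\rho^d)\,du+\frac12\int_0^\infty\overline G(u)\,\alpha(t-u)^2du$$
satisfies
$$E'(t)=-\frac12\int_0^\infty\big(\alpha(t)-\alpha(t-u)\big)^2\,G(du).$$

The function $\alpha$ is bounded and Lipschitz, so $E'(t)\to0$ as $t\to-\infty$. Since $G$ has a positive density on $(0,\infty)$, every limit of translates of $\alpha$ towards $-\infty$ is constant. This constant must be $0$, because $\rho$ is the only solution of $r=\lambda(1-r^d)$ in $[0,1]$. Hence $E(-\infty)=0$, and so $E\equiv0$ and $\alpha\equiv0$. The past acceptance rates determine the phase distribution, so the solution is the fixed point. ∎

**Proof of Theorem 4.4.** In any unit time interval, with probability at least $e^{-AN}$, no job arrives and all jobs present leave. This gives $\mathbb ET_N\le e^{AN}$.

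Describe server $i$ by its numbers of shared jobs, and of private jobs of each run, in each phase. This *pair state* $\sigma_i$ takes finitely many values. Let $Z$ be the number of servers that have a private job, and let $\mathcal L$ be the generator of $(\sigma_1,\dots,\sigma_N)$.

*Step 1: the drift when few servers differ.* Let $\mathcal L_0$ be the generator of one pair state when both servers receive the same equilibrium offers. Let $\chi(\sigma)$ be the row vector whose entry $c$ indicates that $\sigma$ is split at $c$.

Take a function $v$ that is symmetric in the two runs and vanishes on pair states without private jobs. Put $V=\sum_iv(\sigma_i)$. Let $\bar v_c$ be the mean of $v$ at the start of an excursion from $c$.

Suppose that $Z\le\epsilon N$ and that the empirical law of the first run is within $\epsilon$ of the fixed point. We claim that
$$\mathcal LV=\sum_i\big(\mathcal L_0v(\sigma_i)+\chi(\sigma_i)J\bar v\big)+O(\epsilon Z). \tag{15}$$

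Phase changes and departures contribute exactly as in $\mathcal L_0$. Jobs that list no differing server do not change $V$. Jobs with two or more differing entries arrive at rate $O(Z^2/N)=O(\epsilon Z)$.

For a job with exactly one differing entry, each rival has the same state in both runs, with law within $O(\epsilon)$ of the fixed point. Up to this error, the effect on the differing server is given by $\mathcal L_0$. If that server is split at $\theta$, it accepts the job in one run only. In the other run the best rival receives the job, unless it is full. By the definition of $J$, this contributes $\chi J\bar v$, which proves (15).

Let $h>0$ satisfy $KJh=\Gamma h$. For the chain generated by $\mathcal L_0$, with merging time $\tau$, define
$$v(\sigma)=\mathbb E_\sigma\int_0^\tau\big(\chi(\sigma(t))Jh\pm\eta\big)\,dt .$$
We take the plus sign if $\Gamma<1$ and the minus sign if $\Gamma>1$. A pair is split just before it merges. So for small $\eta>0$, the function $v$ is positive on every state with a private job, and $aZ\le V\le AZ$.

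On these states $\mathcal L_0v=-\chi Jh\mp\eta$. Also $\bar v_c=\Gamma h_c\pm\eta\,\mathbb E_c\tau$. For small $\eta$ we have $\bar v\le h$ if $\Gamma<1$, and $\bar v\ge h$ if $\Gamma>1$. Fix such an $\eta$, and then a small $\epsilon$. Under the conditions of (15),
$$\mathcal LV\le-\eta Z/2\quad\text{if }\Gamma<1,\qquad\qquad \mathcal LV\ge\eta Z/2\quad\text{if }\Gamma>1. \tag{16}$$

*Step 2: concentration.* The empirical law of the pair states, and that of a single run, are density-dependent Markov chains with polynomial drift. We use the exponential form of Kurtz's theorem [5]: on a fixed time interval, such a chain stays within a fixed distance of the solution of its limiting equation with probability at least $1-Ae^{-aN}$, uniformly in the initial state.

Suppose that all solutions are within $\epsilon/2$ of a point $w^*$ from time $t_1$ onwards. Apply this estimate on intervals of length $2t_1$ starting at the multiples of $t_1$. We find
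$$\mathbb P\big(\text{the chain is within }\epsilon\text{ of }w^*\text{ throughout }[t_1,t]\big)\ge1-A(1+t)e^{-aN}. \tag{17}$$

*Step 3: the case $\Gamma<1$.* Let $w^*$ be the law of two identical copies of the fixed point. When both marginals equal the fixed point, the limiting equation for pair states describes the mean-field pair. By Theorem 4.1(a), there is $t_2$ such that all these solutions are within $\epsilon/4$ of $w^*$ at time $t_2$.

By continuity and compactness, the same holds with $\epsilon/2$ when the initial marginals are close enough to the fixed point. By Assumption 4.1, every solution has such marginals from a fixed time onwards. So (17) applies to the pair states.

Within distance $\epsilon$ of $w^*$, (16) gives $\mathcal LV\le-aV$. Stopping at the first exit from this neighbourhood after $t_1$, we obtain
$$\mathbb P(T_N>t_1+s)\le ANe^{-as}+A(1+s)e^{-aN}.$$
For large $N$, the right side is at most $1/2$ when $s$ is a suitable multiple of $\log N$. The bound is uniform in the initial states, so the Markov property proves (a).

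*Step 4: the case $\Gamma>1$.* By Assumption 4.1 and continuity, there is $\epsilon_0$ such that one-run solutions starting within $\epsilon_0$ of the fixed point stay within $\epsilon/2$ of it. Let $T'$ be the first time at which either empirical law is more than $\epsilon$ from the fixed point. Step 2 gives $\mathbb P(T'\le t)\le A(1+t)e^{-aN}$.

The jumps of $V$ are bounded and have total rate $O(Z)$. By (16), there is $b>0$ such that $\mathcal Le^{-bV}\le0$ before $T'$ whenever $Z\le\epsilon N$. When $Z>\epsilon N$, we have $V\ge aN$, and so $\mathcal Le^{-bV}\le ANe^{-aN}$. Since $e^{-bV}=1$ at time $T_N$, Dynkin's formula gives
$$\mathbb P\big(T_N\le\min(t,T')\big)\le e^{-bV(0)}+tANe^{-aN}.$$
Here $V(0)\ge ak$. Taking $t=e^{a'N}$ with $a'>0$ small proves (b). ∎

## 10 Concluding Remarks

A load balancer can forget its initial state quickly in distribution and still retain it along a fixed trace. For exponential service times, the mean-field equation for one run is a contraction at every load. Yet by Theorems 4.3 and 4.4, two choices and three slots per server are enough, at high load, for one extra job to alter the run for an exponentially long time with probability bounded away from zero. A persistent difference between two replays is therefore not by itself evidence of instability or of a difference in performance.

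Several questions remain open. For $C\ge2$ we have not treated $\Gamma=1$ or identified the limiting overlap. The matrix $K$ then involves $G$, and we do not claim that the threshold is insensitive. We expect that the exponent $1/4$ in Theorem 4.3(b) can be replaced by $1$. We do not know whether the bound on the hazard rate in that result, or the stability assumption in Theorem 4.4, can be removed.
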